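# An Asymptotically Optimal Wild Bootstrap Bandwidth Selector for Recursive Functional Relative Regression with Power-Type Bias of Unknown Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the wild bootstrap for the recursive kernel estimator of the relative regression at a fixed curve χ, from independent functional data. Slaoui (2019) stated its validity for one undersmoothing bandwidth sequence, and left open the justification of the bootstrap bandwidth. We correct the resampling scheme and replace its kernel pilot by one that uses the covariates only through their distances to χ. We assume moment bounds, a reverse doubling condition on the small ball probability, and a bias function equal to an unknown power times a sufficiently slowly varying factor. The bootstrap then estimates the mean squared error with vanishing relative error, almost surely and uniformly over polynomially many stepsize and bandwidth sequences of large enough effective sample size. It is valid in Kolmogorov distance for those whose bias is at most of the order of the standard deviation. The selected tuning asymptotically attains the smallest mean squared error among these candidates, with constant one. For regularly varying small ball probabilities and a one-parameter family of tunings, bootstrap intervals at the selected bandwidth have asymptotically exact coverage. If the bias function is only assumed regularly varying, no selector is always asymptotically optimal.

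*Key words:* Asymptotic optimality, Bandwidth selection, Functional data analysis, Relative error, Small ball probability, Stochastic approximation algorithm, Wild bootstrap.

*2020 MSC:* Primary: 62G08, 62G09. Secondary: 62L20, 62R10.

## 1. Introduction

When curves are recorded sequentially, it is natural to use estimators that can be updated one observation at a time. Recursive kernel estimators of a regression on a functional covariate were studied by Amiri et al. [1] and Slaoui [19]. Their accuracy depends on a whole sequence of bandwidths and stepsizes, which has to be chosen from the data.

Let $(\mathcal X_k,Y_k)_{k\ge1}$ be independent copies of $(\mathcal X,Y)$, where $Y>0$ and $\mathcal X$ lies in a space with semi-norm $\|\cdot\|$. Fix a curve $\chi$ and put $D=\|\mathcal X-\chi\|$ and $D_k=\|\mathcal X_k-\chi\|$. Under squared relative error, the best predictor at $\chi$ is
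$$r=\mathrm E[Y^{-1}\mid \mathcal X=\chi]\,/\,\mathrm E[Y^{-2}\mid \mathcal X=\chi];$$
see Park and Stefanski [15] and, for functional data, Demongeot et al. [5]. Slaoui [18] estimates $r$ by $\hat m_{n,1}/\hat m_{n,2}$, where $\hat m_{0,l}=0$ and
$$\hat m_{k,l}=(1-\gamma_k)\hat m_{k-1,l}+\gamma_kh_k^{-1}K(D_k/h_k)Y_k^{-l},\qquad l\in\{1,2\}.$$
We call $\theta=(\gamma_k,h_k)_{k\le n}$, with $\gamma_k\in(0,1]$ and $h_k>0$, a *tuning*. With the convention $0/0=0$, the estimator is
$$\hat r_n(\theta)=\frac{\sum_{k\le n}w_kY_k^{-1}}{\sum_{k\le n}w_kY_k^{-2}},\qquad w_k=a_kK(D_k/h_k).\tag{1}$$
Here $a_k$ is proportional to $\gamma_kh_k^{-1}\prod_{i=k+1}^n(1-\gamma_i)$ and normalized by $\max_ka_k=1$. Any positive weights $a_k$ can be obtained, by taking $\gamma_k=a_kh_k/\sum_{i\le k}a_ih_i$.

Ferraty et al. [6] proposed choosing a local bandwidth by minimizing a wild bootstrap estimate of the Mean Squared Error (MSE), and posed its theoretical justification as an open problem. Validity of the functional wild bootstrap was proved by Ferraty et al. [7], and extended to dependent data by Raña et al. [16] and Krebs [11]. These results concern one deterministic bandwidth sequence and a bias expanded to first order in the bandwidth. They require regularity in the centre $\chi$ and a covering condition on balls. Theorem 2 of [18] is the corresponding statement for (1). Its assumptions force undersmoothing, and [18] restates the problem of [6] as open.

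Other local selectors come with different guarantees. Benhenni et al. [2] justify a local cross-validation rule for a locally averaged error. Chagny and Roche [4] prove a pointwise oracle inequality, up to a constant and a logarithmic factor. Neither work concerns the bootstrap or recursive estimators.

This paper makes three contributions.

- We show that the resampling scheme of [18] needs a correction. For a corrected scheme with a new pilot, we prove validity uniformly over many tunings, including those that balance bias and variance. No covering condition, regularity in $\chi$, or regular variation of the small ball probability is needed.
- We deduce that the bootstrap selector is asymptotically optimal. Under additional structure, we also control the estimator after selection.
- We show that our condition on the bias cannot be weakened to regular variation, whatever method is used.

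The positive results assume moment bounds, reverse doubling of the small ball probability, a lower bound on the effective sample size, and a bias of power type with unknown exponent. They answer the question of [6, 18] for the new pilot. We make no claim about optimality with the kernel pilot used there.

Several ideas are borrowed. Perturbing scores in place of residuals is the score bootstrap of Kline and Santos [9]. Estimating a bias by comparing several amounts of smoothing appears in Ruppert [17]. An unknown bias exponent is estimated in this way by Hall and Welsh [8] for tail indices, and by Kotlyarova et al. [10] for kernel estimators in finite dimension. The main new tool is Lemma 3, which bounds the error of the pilot for all weight vectors at once.

Section 2 states the results, Section 3 checks the assumptions in several settings, and Section 4 concludes. The proofs are collected in Appendix A.

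## 2. Assumptions and main results

We start with the class of bias functions.

**Definition 1.** *Let $\beta>0$. A measurable function $\psi$ belongs to $\mathcal R(\beta)$ if $\psi(u)=u^\beta L(u)$, where $L$ does not vanish near $0$ and*
$$\sup\left\{|L(v)/L(u)-1|:\ |\log(v/u)|\le\sqrt{\log(1/u)}\right\}\to0\quad\text{as }u\to0.$$

This is a form of super-slow variation of $L$; see [3]. It holds if $L(u)\sim c\,(\log 1/u)^b$ with $c\neq0$ and $b\in\mathbb R$, with no rate required in the equivalence. It implies that $\psi$ has constant sign near $0$.

Throughout, $K$ is measurable, $0\le K\le1$, and $K$ vanishes outside $[0,1]$. We write $F(u)=\Pr(D\le u)$, and $c,C$ denote positive constants. Our assumptions are as follows.

**(A1)** For $l\in\{1,2,3,4\}$, $\mathrm E[Y^{-l}\mid D=u]\to g_l\in(0,\infty)$ as $u\to0$, and $r=g_1/g_2$. For some $p\in(2,3]$, $\sup_{u\le1}\mathrm E[Y^p+Y^{-2p}\mid D=u]<\infty$. Finally,
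$$\sigma^2:=(g_2-2rg_3+r^2g_4)/g_2^2>0.$$

**(A2)** $F(u)>0$ for $u>0$, and $\limsup_{u\to0}F(\kappa u)/F(u)<1$ for some $\kappa\in(0,1)$.

**(A3)** The candidates form a non-random set $\Theta_n$ of at most $n^A$ tunings, for a fixed $A$. All satisfy $h_k\le\bar h_k$, where $1\ge\bar h_k\downarrow0$. There are a nondecreasing sequence $T_n\ge1$ and a threshold $\nu_n$ such that
$$\sum_k\Pr(Y^{-2}>T_k,\ D\le\bar h_k)<\infty,\qquad \nu_n/(T_n\log n)^2\to\infty.$$

Put $U=(Y^{-1}-rY^{-2})/g_2$ and $W=Y^{-2}/g_2$, and define the bias function $\psi(u)=\mathrm E[U\mid D=u]$.

**(A4)** $\psi\in\mathcal R(\beta)$ for some unknown $\beta>0$.

All four assumptions involve the data only through the law of $(D,Y)$. Assumption (A2) is the reverse doubling condition, and it implies $F(0)=0$. In (A3), if $Y$ is bounded away from zero, one can take $T_n$ constant and $\nu_n=(\log n)^3$. If $\mathrm E[Y^{-2q}\mathbb 1_{D\le1}]<\infty$, one can take $T_n=n^{1/q}$.

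For a tuning $\theta$, set
$$s=\sum_k\mathrm Ew_k,\qquad N=\sum_k\mathrm Ew_k^2,\qquad B=\frac1s\sum_k\mathrm E[w_k\psi(D_k)],\qquad V=\frac{\sigma^2N}{s^2}.$$
We regard $N$ as the effective sample size and let $\Theta_n(t)=\{\theta\in\Theta_n:N\ge t\nu_n\}$. Let $\mathcal L_\theta$ be the law of $\hat r_n(\theta)-r$ and $\mathrm{MSE}(\theta)$ its second moment. We write $d_K$ for the Kolmogorov distance and $d_2$ for the quadratic Wasserstein distance.

**Proposition 1** (MSE and normal approximation). *Let (A1)–(A3) hold. Uniformly over $\Theta_n(1/2)$,*
$$d_2^2\big(\mathcal L_\theta,\mathcal N(B,V)\big)=o(B^2+V),\qquad \mathrm{MSE}(\theta)=(B^2+V)(1+o(1)).$$
*For each $C$, $d_K(\mathcal L_\theta,\mathcal N(B,V))\to0$ uniformly over those $\theta\in\Theta_n(1/2)$ with $|B|\le C\sqrt V$.*

### 2.1. Bandwidth selection

We first explain why the existing scheme has to be changed.

**Remark 1.** Theorem 2 of [18] does not hold as stated. The bootstrap estimator there has the form $(A_1+E_1)/(A_2+E_2)$. The $A_l$ are weighted means of pilot estimates of $\mathrm E[Y^{-l}\mid\mathcal X]$. The $E_l$ are weighted means of $Y_k^{-l}\varepsilon_k^*$, where $\varepsilon_k^*$ is a resampled residual of $Y_k$. Up to a shift determined by the sample, this estimator equals
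$$(E_1-E_2A_1/A_2)/(A_2+E_2).$$
Replacing $Y$ by $2Y$ multiplies $A_l$ by $2^{-l}$ and $E_l$ by $2^{1-l}$. The display is therefore multiplied by $4(A_2+E_2)/(A_2+2E_2)$, while the true error is multiplied by $2$.

Take, for instance, $\mathcal X$ standard normal and $Y$ independent of it and uniform on $[1,2]$. Then $E_2/A_2\to0$ in probability, and the normalized true error has a nondegenerate normal limit. So the scheme cannot be valid for both $Y$ and $2Y$.

The variance constant of [18], which has coefficients $4$ and $3$ in place of $2$ and $1$, should also be replaced by $\sigma^2$.

#### 2.1.1. Wild bootstrap method

Fix $\lambda>0$ and let $u_j=e^{-\lambda j^2}$ for $j\ge0$. Define the shells $S_j=\{k\le n:u_{j+1}<D_k\le u_j\}$, with $n_j=|S_j|$. For a nonempty shell, put
$$\tilde r_j=\frac{\sum_{k\in S_j}Y_k^{-1}}{\sum_{k\in S_j}Y_k^{-2}},\qquad M_j(t)=\frac1{n_j}\sum_{k\in S_j}D_k^t.$$

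**Step 1 (pilot).** Let $j\ge5$ be such that $S_{j-1},S_{j-3},S_{j-5}$ are nonempty. Put $P_j=\tilde r_{j-3}-\tilde r_{j-1}$ and $Q_j=\tilde r_{j-5}-\tilde r_{j-1}$. If $P_j\ne0$, let $\hat\beta_j$ be the unique $t\ge0$ with
$$M_{j-5}(t)/M_{j-3}(t)=\max(1,|Q_j/P_j|),$$
and set
$$\hat\psi_k=P_j\,D_k^{\hat\beta_j}/M_{j-3}(\hat\beta_j),\qquad k\in S_j.$$
In all other cases set $\hat\psi_k=0$. Thus the bias on a shell is extrapolated from larger shells, independently of $\theta$.

**Step 2 (resampling).** Draw i.i.d. multipliers $\xi_k$, independent of the sample, from a fixed law with mean $0$, variance $1$ and finite third absolute moment. The two-point law used in [6, 18] is allowed. With $\hat r=\hat r_n(\theta)$ and $\hat g=\sum w_kY_k^{-2}/\sum w_k$, put
$$I_k^*=\hat rY_k^{-2}+\hat g\,\hat\psi_k+(Y_k^{-1}-\hat rY_k^{-2})\,\xi_k.$$

**Step 3 (re-estimation).** Compute $\hat r_n^*(\theta)=\sum w_kI_k^*/\sum w_kY_k^{-2}$.

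These definitions give
$$\hat r_n^*-\hat r_n=\hat B+\sum_ke_k\xi_k,\qquad \hat B=\frac{\sum w_k\hat\psi_k}{\sum w_k},\qquad e_k=\frac{w_k(Y_k^{-1}-\hat rY_k^{-2})}{\sum_iw_iY_i^{-2}}.\tag{2}$$
Let $\mathcal L_\theta^*$ be the law of (2) given the sample. Its second moment is $\mathrm{MSE}^*(\theta)=\hat B^2+\hat V$, with $\hat V=\sum e_k^2$, and requires no simulation.

**Theorem 1** (Uniform validity). *Let (A1)–(A3) hold and fix $C>0$. The following limits hold almost surely.*

1. *Under (A4),*
$$\max_{\theta\in\Theta_n(1/2)}\frac{d_2^2(\mathcal L^*_\theta,\mathcal L_\theta)}{\mathrm{MSE}(\theta)}\to0,\qquad \max_{\theta\in\Theta_n(1/2)}\left|\frac{\mathrm{MSE}^*(\theta)}{\mathrm{MSE}(\theta)}-1\right|\to0.$$
2. *Under (A4), $d_K(\mathcal L^*_\theta,\mathcal L_\theta)\to0$ uniformly over those $\theta\in\Theta_n(1/2)$ with $|B|\le C\sqrt V$.*
3. *In place of (A4), suppose only that $\psi(u)=O(u^\beta)$ for some $\beta>0$, and fix $\beta'\in(0,\beta)$. Then $d_K(\mathcal L^*_\theta,\mathcal L_\theta)\to0$ uniformly over those $\theta\in\Theta_n(1/2)$ with $\sum_k\mathrm E[w_kD_k^{\beta'}]\le C\sqrt N$.*

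Given enough moments, Part 3 covers the tunings of Theorem 2 of [18]; see Section 3.1. Parts 1 and 2 treat the range where the bias matters.

#### 2.1.2. Optimality of the selected tuning

Define the selector, with ties broken by a fixed rule, by
$$\hat\theta=\arg\min_{\theta\in\hat\Theta_n}\mathrm{MSE}^*(\theta),\qquad \hat\Theta_n=\Big\{\theta\in\Theta_n:\sum_kw_k^2\ge\nu_n\Big\}.$$
Let $R_n=\min_{\theta\in\Theta_n(2)}\mathrm{MSE}(\theta)$. As usual, $\mathrm{MSE}(\hat\theta)$ denotes the function MSE evaluated at $\hat\theta$.

**Theorem 2** (Asymptotic optimality). *Let (A1)–(A4) hold, with $\Theta_n(2)$ nonempty for large $n$.*

1. *Almost surely,*
$$\frac{\mathrm{MSE}(\hat\theta)}{\min_{\theta\in\hat\Theta_n}\mathrm{MSE}(\theta)}\to1,\qquad \limsup_{n\to\infty}\frac{\mathrm{MSE}(\hat\theta)}{R_n}\le1.$$
2. *Suppose also that $K$ is nonincreasing on $[0,1]$ with $K(1)>0$, that all $a_k=1$, and that the bandwidth sequences in $\Theta_n$ are totally ordered coordinatewise. Then $\hat r_n(\hat\theta)-r=O_{\Pr}(\sqrt{R_n})$.*

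For the limit law after selection, we consider a one-parameter family.

**(A5)** $F$ is regularly varying at $0$ with index $d>0$. The kernel is nonincreasing on $[0,1]$ and $\int K>0$. The candidates are the tunings $\theta(h)$ given by
$$a_k=(k/n)^\tau,\qquad h_k=\min\{h(n/k)^\alpha,\,1/\log(k+2)\},$$
for $h\in H_n=\{e^{-i/n}:i\in\mathbb N\}\cap[n^{-\log n},(\log n)^{-2}]$. Here $\alpha,\tau\ge0$ are fixed and $\alpha(d+\beta)<\tau+1$. Moreover, $\nu_n=O(n^\delta)$ for some $\delta<2\beta/(2\beta+d)$.

Write $\hat\theta=\theta(\hat h)$, and let $\theta(h^\circ)\in\Theta_n(2)$ attain $R_n$. Let $q^*(t)$ be the $t$-quantile of $\mathcal L^*_{\hat\theta}$.

**Theorem 3** (Inference at the selected bandwidth). *Under (A1)–(A5), $\hat h/h^\circ\to1$ almost surely, and*
$$\frac{\hat r_n(\hat\theta)-r}{\sqrt{V(h^\circ)}}\xrightarrow{\mathcal D}\mathcal N\left(\pm\sqrt{d/(2\beta)},\,1\right),$$
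*with the sign of $\psi$ near $0$. For $0<t_1<t_2<1$,*
$$\Pr\left(\hat r_n(\hat\theta)-q^*(t_2)\le r\le\hat r_n(\hat\theta)-q^*(t_1)\right)\to t_2-t_1.$$

Ordinary slow variation cannot replace the condition in Definition 1, even if $\beta$ and $F$ are known. Let $\mathcal P$ be the class of models in which $\mathcal X$ is uniform on $[0,1]$, $\chi=0$, $Y\in\{1/2,1\}$ and
$$\Pr(Y=1\mid\mathcal X=u)=1/2+u\Lambda(u)/8,$$
where $\Lambda:(0,1]\to[1,2]$ is continuous and slowly varying at $0$. These models satisfy (A1) and (A2), with $r=3/5$ and $\psi(u)=u\Lambda(u)/25$.

**Theorem 4** (Regular variation is not enough). *Take a kernel, candidates and threshold satisfying (A3) and (A5) with $d=\beta=1$.*

1. *No selector $\tilde\theta$ with values in $\Theta_n(1/2)$ satisfies $\mathrm{MSE}(\tilde\theta)/R_n\to1$ in probability for every model in $\mathcal P$.*
2. *Let $h\in H_n$ be non-random with $h\sim n^{-1/3}$. No estimator $\tilde{\mathcal L}_n$ satisfies $d_K(\tilde{\mathcal L}_n,\mathcal L_{\theta(h)})\to0$ in probability for every model in $\mathcal P$.*

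**Remark 2.** Theorems 1–3 hold for each fixed distribution. They are not uniform over Hölder balls, and so do not conflict with the limits on adaptation due to Lepski [12] and Low [13].

*Computational cost.* In Step 1 one may round $\log D_k$, for $k\in S_j$, up to a multiple of $\lambda/(j+1)$. This keeps each point in its shell and changes $D_k$ by a factor $1+O(1/j)$, so the proof of Lemma 3 is unaffected. By (A2), $F(u_j)\le Ce^{-cj^2}$. Hence, almost surely, only shells with $j=O(\sqrt{\log n})$ are occupied. For a family of recursions fixed in advance, $\mathrm{MSE}^*$ can therefore be computed in one pass from $O((\log n)^{3/2})$ running sums per candidate.

## 3. Applications

### 3.1. Regularly varying tunings

Consider one tuning satisfying the assumptions of Theorem 2 of [18], with $h_k\le1$, $\gamma_k<1$, $\lim n\gamma_n>0$ and $\sigma>0$. In the notation of that paper, $\gamma_n$, $h_n$ and $F(h_n)$ are Galambos–Seneta sequences with indices $-\gamma$, $-a$ and $-\mathcal F_a$, where $\mathcal F_a<\gamma$.

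Its differentiability assumption gives $\psi(u)=O(u)$. Its condition $M_{\chi,0}>0$ gives our (A2), since $M_{\chi,0}=0$ if $F(\kappa u)/F(u)\to1$ for every $\kappa$. Its condition (A6)(v) forces $a>(\gamma-\mathcal F_a)/2$, so $h_k^{\beta'}\le C\sqrt{\gamma_k/F(h_k)}$ for some $\beta'<1$. Its condition (A6)(iv) then reads $\lim n\gamma_n>(\gamma+\mathcal F_a)/2-a$.

Put $b_k=\sqrt{\gamma_kF(h_k)}\,h_k^{-1}\prod_{i\le k}(1-\gamma_i)^{-1}$. For large $k$,
$$1-b_{k-1}/b_k=\gamma_k-\{(\gamma+\mathcal F_a)/2-a+o(1)\}/k\asymp\gamma_k.$$
It follows that $\sum_{k\le n}\gamma_kb_k^m\asymp b_n^m$ for $m\in\{1,2\}$, and that $b_k/b_n\le C(k/n)^c$. Now $a_k=\mu_n^{-1}b_k\sqrt{\gamma_k/F(h_k)}$, where the normalizing constant satisfies $\mu_n\le Cb_nn^{-\epsilon}$ for some $\epsilon>0$. As the kernel of [18] is bounded below on $[0,1]$,
$$N\asymp(b_n/\mu_n)^2\ge cn^{2\epsilon},\qquad \sum_k\mathrm E[w_kD_k^{\beta'}]\le Cb_n/\mu_n\le C\sqrt N.$$

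Part 3 of Theorem 1 therefore applies with $\nu_n=n^\epsilon$, under the moment bound in (A1) and $\mathrm E[Y^{-2q}\mathbb 1_{D\le 1}]<\infty$ for some $q>2/\epsilon$. These moment conditions are stronger than those listed in [18], although the proof there also uses higher inverse moments.

### 3.2. Gaussian covariates

Let $\mathcal X$ be Gaussian in a separable Banach space and let $\chi$ lie in its support. Let $\|\cdot\|$ be a continuous semi-norm for which $\|\mathcal X-\mathrm E\mathcal X\|$ is not almost surely zero. Then (A2) holds.

To see this, use a series expansion to write $\mathcal X=Ge+\mathcal X'$, where $\|e\|=1$ and $G\sim\mathcal N(0,v)$, with $v>0$, is independent of $\mathcal X'$. Given $\mathcal X'$, the values of $G$ for which $D\le u/8$ form a closed interval of length at most $u/4$. If it is nonempty, let $z$ be its point nearest to $0$. On the segment of length $u/2$ from $z$ towards $0$ we have $D\le u$. On that segment the density of $G$ is at least $e^{-u^2/(8v)}$ times its value at $z$. Hence $F(u/8)\le\frac12e^{u^2/(8v)}F(u)$.

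**Example 1** (Brownian motion). Let $\mathcal X$ be Brownian motion in $L^2[0,1]$, let $\chi=0$, and let $G$ be its first principal component score, of variance $v$. Suppose that (A1) holds, that $Y$ is bounded away from zero, and that $\mathrm E[U\mid\mathcal X]=f(G)$ with $f\in C^2$, $f(0)=0$ and $f''(0)\ne0$.

The Cameron–Martin formula is $\mathrm Ee^{-tD^2}=(\cosh\sqrt{2t})^{-1/2}$. Expanding in exponentials and inverting termwise shows that $D^2$ has a density $\pi(x)\sim cx^{-3/2}e^{-1/(8x)}$ as $x\to0$. Since $\mathrm E[G^2e^{-tD^2}]=v(1+2vt)^{-1}\mathrm Ee^{-tD^2}$,
$$\mathrm E[G^2\mid D^2=x]=\frac1{2\pi(x)}\int_0^xe^{-(x-y)/(2v)}\pi(y)\,dy\sim4x^2.$$
Symmetry and $|G|\le D$ give $\psi(u)\sim2f''(0)u^4$. So (A4) holds with $\beta=4$.

Take $K=\mathbb 1_{[0,1]}$, $a_k=1$, and $F(h_k)=(\log k)^3/k$ for large $k$. Then $N\asymp(\log n)^4$ and $|B|\asymp\sqrt V\asymp(\log n)^{-2}$. Part 2 of Theorem 1 applies to this tuning with $\nu_n=(\log n)^3$. Here $\psi'(0)=0$ and $F$ is not regularly varying, so the bias is invisible to a first-order expansion and the assumptions of [18] fail.

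### 3.3. Finite-dimensional covariates

Let $\mathcal X\in\mathbb R^d$ have a $C^1$ density $f$, positive at $\chi$, and let $\mu(x)=\mathrm E[U\mid\mathcal X=x]$ be $C^2$. For the Euclidean norm, Taylor's formula gives
$$\psi(u)=\frac{u^2}{2d}\left(\Delta\mu+2\nabla\mu\cdot\nabla\log f\right)(\chi)+o(u^2).$$
Then (A2) holds, $F$ is regularly varying with index $d$, and (A4) holds with $\beta=2$ when the coefficient is nonzero. The pilot is the same as in Example 1.

## 4. Conclusion

Under (A1)–(A4), a wild bootstrap that perturbs the scores and extrapolates the bias across shells estimates the risk of all admissible tunings with vanishing relative error. Its minimizer is therefore asymptotically optimal, without knowledge of the order of the bias or of the small ball probability. Theorem 4 shows that some condition on the bias beyond regular variation is unavoidable.

The results are asymptotic, and we have not studied the finite-sample choice of $\lambda$ and $\nu_n$. Optimality with the kernel pilot of [6], and the limit law after selection outside (A5), are not settled here.

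## A. Proofs

We use the classical inequalities of Bernstein, Rosenthal, Berry–Esseen, Doob and Hájek–Rényi, and Potter's bounds for regularly varying functions [3]. Since $0\le w_k\le1$, we have $s\ge N$. The Cauchy–Schwarz inequality gives $s^2\le nN$, so $V\ge\sigma^2/n$. We begin with a technical lemma.

**Lemma 1.** *Assume (A2) and (A3). If $f$ is bounded on $(0,1]$ and $f(u)\to f_0$ as $u\to0$, then, uniformly over $\Theta_n(1/2)$,*
$$\sum_k\mathrm E[w_k^mf(D_k)]=(f_0+o(1))\sum_k\mathrm Ew_k^m,\qquad m\in\{1,2\}.$$

*Proof.* Given $\epsilon>0$, there is $k_0$ such that $|f(D_k)-f_0|\le\epsilon$ whenever $k>k_0$ and $w_k>0$. The first $k_0$ terms are bounded, and $s\ge N\ge\nu_n/2\to\infty$. ∎

### A.1. Proof of Proposition 1

It suffices to argue along an arbitrary sequence $\theta\in\Theta_n(1/2)$. Put $\bar U=s^{-1}\sum w_kU_k$ and $\bar W=s^{-1}\sum w_kW_k$. Then $\hat r_n-r=\bar U/\bar W$ when $\bar W>0$.

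We have $\mathrm E\bar U=B$. As $u\to0$, $\mathrm E[U^2\mid D=u]\to\sigma^2$ and $\psi(u)\to0$. Also $(\mathrm Ew_kU_k)^2\le\mathrm E[w_k^2\psi(D_k)^2]$. Lemma 1 thus gives $\operatorname{var}\bar U\sim V$.

Moreover, $\sum\mathrm E|w_kU_k|^p\le CN=o(N^{p/2})$. By Lyapunov's theorem, $(\bar U-B)/\sqrt V$ converges in law to $\mathcal N(0,1)$. By Rosenthal's inequality it is bounded in $L^p$, so it also converges in $d_2$.

Next, $\mathrm E\bar W\to1$ and $\sum\mathrm E(w_kW_k)^2\le CN$, so $\bar W\to1$ in probability. For independent nonnegative variables $\zeta_k$, Maurer [14] gives
$$\Pr\Big(\sum(\zeta_k-\mathrm E\zeta_k)\le-t\Big)\le\exp\Big(-t^2\big/\big(2\textstyle\sum\mathrm E\zeta_k^2\big)\Big).$$
Hence $\Pr(\bar W<1/2)\le e^{-cs^2/N}\le e^{-cN}$, which is smaller than every power of $1/n$.

On $\{\bar W\ge1/2\}$ we have $\hat r_n-r-\bar U=\bar U(\bar W^{-1}-1)$, where the second factor is bounded and tends to $0$ in probability. By Hölder's inequality, this event contributes $o(B^2+V)$ to $\mathrm E(\hat r_n-r-\bar U)^2$.

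The estimator is either $0$ or a weighted mean of responses $Y_k$ with $D_k\le1$. So $\mathrm E|\hat r_n-r-\bar U|^p\le Cn$, and by Hölder's inequality the event $\{\bar W<1/2\}$ contributes $o(1/n)=o(V)$. Thus
$$\mathrm E(\hat r_n-r-\bar U)^2=o(B^2+V).$$
This proves the statements on $d_2$ and the MSE. If $|B|\le C\sqrt V$, the right side is $o(V)$, and Pólya's theorem gives the last statement. ∎

### A.2. Proof of Theorem 1

Let $\omega=|\psi|$ in Parts 1 and 2, and $\omega(u)=u^{\beta'}$ in Part 3. In both cases $|\psi|\le C\omega$ on $(0,1]$, and $\omega(u)\ge u^{\beta+1}$ near $0$. Put
$$\rho=s^{-1}\Big(\sum_k\mathrm E[w_k\omega(D_k)]+\sqrt N\Big).$$
Under (A4), $\psi$ has constant sign near $0$, so $\sum\mathrm E[w_k|\psi(D_k)|]\le s|B|+C$. Therefore
$$\rho\le C\sqrt{B^2+V}\quad\text{under (A4)}.\tag{3}$$
For the tunings in Parts 2 and 3, we have $|B|+\rho\le C\sqrt V$. The proof rests on two lemmas, valid under the assumptions of any of the three parts.

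**Lemma 2.** *Almost surely, for large $n$, we have $\Theta_n(2)\subset\hat\Theta_n\subset\Theta_n(1/2)$, and $Y_k^{-2}\le CT_n$ for all $k\le n$ with $D_k\le\bar h_k$, where $C$ may be random. Moreover, with $g_0=1$, almost surely and uniformly over $\Theta_n(1/2)$,*
$$\sum w_kY_k^{-l}=s(g_l+o(1)),\qquad \sum w_k^2Y_k^{-l}=N(g_l+o(1)),\qquad 0\le l\le4,$$
$$\sum w_k\psi(D_k)=s(B+o(\rho)),\qquad \sum w_k\omega(D_k)\le2s\rho\ \text{ for large } n.$$

**Lemma 3.** *Almost surely, for every $\epsilon>0$ there is a finite random $C_\epsilon$ with the following property. For all $n$ and all numbers $0\le w_k\le\mathbb 1\{D_k\le\bar h_k\}$,*
$$\sum_{k\le n}w_k|\hat\psi_k-\psi(D_k)|\le\epsilon\sum_{k\le n}w_k\omega(D_k)+\epsilon\Big(\sum_{k\le n}w_k^2\Big)^{1/2}+C_\epsilon.$$

All of the following statements hold almost surely and uniformly over $\Theta_n(1/2)$. The two lemmas give $\hat B=B+o(\rho)$. Lemma 2 gives $\hat r\to r$ and
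$$\hat V=\frac{\sum w_k^2(Y_k^{-2}-2\hat rY_k^{-3}+\hat r^2Y_k^{-4})}{(\sum w_kY_k^{-2})^2}=V(1+o(1)).$$
It also gives $\max_k|e_k|/\sqrt{\hat V}=O(T_n/\sqrt{\nu_n})\to0$.

By (2) and the Berry–Esseen inequality, $d_K(\mathcal L_\theta^*,\mathcal N(\hat B,\hat V))\to0$. The standardized bootstrap law has second moment exactly $1$, so its convergence also holds in $d_2$. That is, $d_2^2(\mathcal L_\theta^*,\mathcal N(\hat B,\hat V))=o(V)$. Finally,
$$d_2^2\big(\mathcal N(\hat B,\hat V),\mathcal N(B,V)\big)=(\hat B-B)^2+(\sqrt{\hat V}-\sqrt V)^2=o(\rho^2).$$

Part 1 follows from (3), Proposition 1 and the bound $|\sqrt{\mathrm{MSE}^*}-\sqrt{\mathrm{MSE}}|\le d_2(\mathcal L_\theta^*,\mathcal L_\theta)$. In Parts 2 and 3 we have $\hat B-B=o(\sqrt V)$. The two normal laws are then close in $d_K$, and Proposition 1 concludes the proof. ∎

#### A.2.1. Proof of Lemma 2

The bound on $Y_k^{-2}$ follows from (A3) and the Borel–Cantelli lemma. For the other claims, enlarge $T_n$ so that $T_n\to\infty$ while (A3) still holds. Then, almost surely for large $n$, every $k\le n$ with $D_k\le\bar h_k$ has $Y_k^{-2}\le T_n$.

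Let $\Sigma$ be a sum of independent variables with values in $[0,M]$. For $\epsilon\in(0,1)$ and $x>0$, Bernstein's inequality gives
$$\Pr\big(|\Sigma-\mathrm E\Sigma|>\epsilon\,\mathrm E\Sigma+2Mx/\epsilon\big)\le2e^{-x}.$$
Take $x=(A+2)\log n$, and apply a union bound and the Borel–Cantelli lemma. For any family of such sums indexed by $\Theta_n$, almost surely for large $n$,
$$|\Sigma-\mathrm E\Sigma|\le\epsilon\,\mathrm E\Sigma+CM\epsilon^{-1}\log n\quad\text{for all }\theta\in\Theta_n.\tag{4}$$
Applying (4) to $\sum w_k^2$ with $\epsilon=1/4$ gives the inclusions.

Next apply (4) to $\sum w_k^mY_k^{-l}\mathbb 1\{Y_k^{-2}\le T_n\}$ for $m\in\{1,2\}$, with $M=T_n^2$. We have $T_n^2\log n=o(N)$. By (A1), $\mathrm E[Y^{-l}\mathbb 1\{Y^{-2}>T_n\}\mid D=u]\to0$ uniformly in $u\le1$. Lemma 1 now gives the first line of the display.

Finally apply (4) to $\sum w_kf(D_k)$ for $f\in\{\psi^+,\psi^-,\omega\}$. Here $M$ is constant and $\log n=o(\sqrt N)$, which gives the second line. ∎

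#### A.2.2. Proof of Lemma 3

In this proof, $o(1)$ refers to $j\to\infty$, uniformly in $n$ and in $k\in S_j$.

*Shell counts.* By (A2), $q_j:=F(u_j)/F(u_{j-1})\le Ce^{-cj}$. Among the successive observations with $D\le u_{j-1}$, the indicators of $\{D\le u_j\}$ are i.i.d. with mean $q_j$. Their running means form a reverse martingale. By Doob's inequality, the probability that they ever exceed $j^{-9}$ is at most $j^9q_j$, which is summable. Hence, almost surely, for all large $j$,
$$n_{j-1}\ge j^8n_j\quad\text{for every }n.\tag{5}$$

*Shell averages.* Write $\langle\cdot\rangle_i$ for the average over $S_i$. Let $\ell(m)=\log(e^2m)/\sqrt m$, which decreases on $[1,\infty)$. The successive values of $U-\psi(D)$ in shell $i$ are i.i.d. and centred, with variance bounded uniformly in $i$. By the Hájek–Rényi inequality,
$$\Pr\big(|\langle U-\psi(D)\rangle_i|>i\,\ell(n_i)\text{ for some }n\text{ with }n_i\ge1\big)\le\frac C{i^2}\sum_{m\ge1}\frac1{m\log^2(e^2m)}.$$
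The same holds for $W-\mathrm E[W\mid D]$. These bounds are summable in $i$. So, almost surely, both averages are at most $i\,\ell(n_i)$ in absolute value, for all large $i$ and all $n$.

Let $j$ be large with $n_j\ge1$, and put $\eta_j=j\,\ell(n_{j-1})$. By (5), $n_i\ge n_{j-1}\ge j^8$ for $i\in\{j-1,j-3,j-5\}$. In particular $\eta_j=o(1)$ and $\langle W\rangle_i=1+o(1)$. For these $i$,
$$\tilde r_i-r=\langle U\rangle_i/\langle W\rangle_i=(1+o(1))\langle\psi(D)\rangle_i+O(\eta_j).\tag{6}$$

*A pointwise bound.* We claim that
$$|\hat\psi_k-\psi(D_k)|\le o(1)\,\omega(D_k)+C\eta_j,\qquad k\in S_j.\tag{7}$$
Since $D_k^t\le M_{j-3}(t)$ for $t\ge0$, we always have $|\hat\psi_k|\le|P_j|$.

In the setting of Part 3, (6) gives $|P_j|+|\psi(D_k)|\le Cu_{j-3}^\beta+C\eta_j$. As $u_{j-3}^\beta=o(u_{j+1}^{\beta'})$, (7) follows.

Now assume (A4) and put $L_j=L(u_j)$. Applying Definition 1 a bounded number of times gives $\psi(u)=L_ju^\beta(1+o(1))$ uniformly on $(u_{j+1},u_{j-5}]$. Set $P^0=L_jM_{j-3}(\beta)$ and $Q^0=L_jM_{j-5}(\beta)$. Then
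$$|L_j|D_k^\beta\le|P^0|\le|Q^0|,\qquad M_{j-1}(\beta)/M_{j-3}(\beta)\le(u_{j-1}/u_{j-2})^\beta\to0.$$
By (6),
$$\Delta:=\max\big(|P_j/P^0-1|,\ |Q_j/Q^0-1|\big)\le o(1)+C\eta_j/|P^0|.\tag{8}$$

If $\Delta>1/2$, then (8) gives $|P^0|\le C\eta_j$. Hence $|\hat\psi_k|+|\psi(D_k)|\le|P_j|+2|P^0|\le C\eta_j$, and (7) holds.

Suppose that $\Delta\le1/2$. The derivative of $\log M_i(t)$ is a weighted mean of $\log D$ over $S_i$. So $\phi=\log(M_{j-5}/M_{j-3})$ satisfies $\phi(0)=0$ and
$$\phi'(t)\ge\log(u_{j-4}/u_{j-3})=\lambda(2j-7).$$
This also shows that $\hat\beta_j$ is well defined. We have $\phi(\hat\beta_j)=(\log|Q_j/P_j|)^+$ and $\phi(\beta)=\log(Q^0/P^0)\ge0$. Therefore $|\hat\beta_j-\beta|\le C\Delta/j$.

In the same way, the derivative of $t\mapsto\log\{D_k^t/M_{j-3}(t)\}$ is at most $\log(u_{j-3}/u_{j+1})=\lambda(8j-8)$ in absolute value. Consequently
$$\hat\psi_k=L_jD_k^\beta\cdot\frac{P_j}{P^0}\cdot\frac{D_k^{\hat\beta_j}/M_{j-3}(\hat\beta_j)}{D_k^\beta/M_{j-3}(\beta)}=L_jD_k^\beta\,(1+O(\Delta)).$$
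Together with (8) and $|L_j|D_k^\beta\le|P^0|$, this proves (7).

*Summation.* If $n_{j-1}>u_j^{-3(\beta+1)}$, then
$$\eta_j\le Cj^3u_j^{3(\beta+1)/2}=o(u_{j+1}^{\beta+1}),$$
and the second term of (7) is absorbed by the first. Otherwise $\log(e^2n_{j-1})\le Cj^2$, and (5) gives
$$n_j\eta_j^2\le Cj^6n_j/n_{j-1}\le Cj^{-2}.$$
So, given $\epsilon$, there is a finite random $J$ such that, for every $n$,
$$\sum_{k\le n:\,D_k\le u_J}\Big\{\big(|\hat\psi_k-\psi(D_k)|-\epsilon\,\omega(D_k)\big)^+\Big\}^2\le C\sum_{j\ge J}j^{-2}\le\epsilon^2.$$
By the Cauchy–Schwarz inequality, these indices contribute at most the first two terms of the asserted bound.

Only finitely many $k$ satisfy $u_J<D_k\le\bar h_k$. For each of them, either $\hat\psi_k=0$ or $|\hat\psi_k|\le|P_j|$ with $j<J$. The latter is bounded in $n$ by the strong law of large numbers. These indices contribute at most $C_\epsilon$. ∎

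### A.3. Proof of Theorem 2

By Part 1 of Theorem 1 and Lemma 2, almost surely and uniformly over $\theta\in\hat\Theta_n$,
$$\mathrm{MSE}(\hat\theta)\le(1+o(1))\,\mathrm{MSE}^*(\hat\theta)\le(1+o(1))\,\mathrm{MSE}^*(\theta)\le(1+o(1))\,\mathrm{MSE}(\theta).$$
Since $\Theta_n(2)\subset\hat\Theta_n$ for large $n$, Part 1 follows.

Put $\zeta_k=U_k-\psi(D_k)$ and $Z(\theta)=\sum w_k\zeta_k$. By Lemma 2, almost surely and uniformly over $\Theta_n(1/2)$,
$$\hat r_n(\theta)-r=(1+o(1))\{Z/s+B+o(\rho)\}.\tag{9}$$

**Lemma 4.** *Let $w^{(0)}\le\dots\le w^{(m)}$ be weight vectors of non-random tunings, ordered coordinatewise for every sample, with $w^{(0)}=0$ allowed. Under (A1),*
$$\mathrm E\max_i|Z^{(i)}-Z^{(0)}|\le C\,(N^{(m)}-N^{(0)})^{1/2}.$$

*Proof.* Consider the vectors $x^{(i)}=((w_k^{(i)}-w_k^{(0)})\zeta_k)_k$ and let $b=|x^{(m)}|$, in the Euclidean norm. Squared distances are superadditive along this chain. Hence its covering number at radius $t$ is at most $1+b^2/t^2$. Symmetrization and the entropy bound for Rademacher processes [20, Lemma 2.3.6 and Corollary 2.2.8] bound the left side by
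$$C\,\mathrm E\int_0^b\sqrt{\log(1+b^2/t^2)}\,dt\le C\,\mathrm Eb.$$
Since $(y-z)^2\le y^2-z^2$ for $y\ge z\ge0$, we have $\mathrm Eb^2\le C(N^{(m)}-N^{(0)})$. ∎

In Part 2 the weight vectors form a chain and $N\le s\le CN$. Thus $V\ge c/N$. By Part 1, Proposition 1 and (3), almost surely for large $n$,
$$|B(\hat\theta)|+\rho(\hat\theta)\le C\sqrt{R_n},\qquad N(\hat\theta)\ge x_n:=c/R_n.$$
Apply Lemma 4, with $w^{(0)}=0$, to each block $\{2^ix_n\le N<2^{i+1}x_n\}$. This gives
$$\mathrm E\max_{\theta:\,N\ge x_n}\frac{|Z|}s\le C\sum_{i\ge0}(2^ix_n)^{-1/2}\le C\sqrt{R_n}.$$
Part 2 now follows from (9). ∎

### A.4. Proof of Theorem 3

**Lemma 5.** *Assume (A1)–(A3) and (A5). Suppose that $\psi$ has constant sign near $0$ and that $|\psi|$ is regularly varying with index $\beta>0$. There are positive constants $c_1,c_2,c_3$, depending only on $K,d,\beta,\alpha,\tau$, such that, uniformly over $H_n$,*
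$$s\sim c_1nF(h),\qquad N\sim c_2nF(h),\qquad B\sim c_3\psi(h).\tag{10}$$
*Moreover, $h^\circ=n^{-1/(2\beta+d)+o(1)}$ and $B(h^\circ)^2/V(h^\circ)\to d/(2\beta)$. For each $\epsilon>0$ there is $\epsilon'>0$ such that, for large $n$, the conditions $\theta(h)\in\Theta_n(1/2)$ and $\mathrm{MSE}(h)\le(1+\epsilon')R_n$ imply $|h/h^\circ-1|\le\epsilon$.*

*Proof.* As $v\to0$, the law of $D/v$ given $D\le v$ converges to the density $d\,y^{d-1}$ on $[0,1]$. Also $\psi(vy)/\psi(v)\to y^\beta$ uniformly on $(0,1]$. Since $K$ is monotone,
$$\frac{\mathrm EK^m(D/v)}{F(v)}\to d\int_0^1K^m(y)y^{d-1}dy,\qquad \frac{\mathrm E[K(D/v)\psi(D)]}{F(v)\psi(v)}\to d\int_0^1K(y)y^{\beta+d-1}dy.$$

Take any sequence $h\in H_n$. For large $n$ we have $h\le h_k\le h(n/k)^\alpha$, and $h_k/h\to x^{-\alpha}$ when $k/n\to x\in(0,1]$. For every $\epsilon>0$, Potter's bounds give
$$F(h_k)\le CF(h)(n/k)^{\alpha(d+\epsilon)},\qquad \sup_{u\le h_k}|\psi(u)|\le C|\psi(h)|(n/k)^{\alpha(\beta+\epsilon)}.$$
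Since $\alpha(d+\beta)<\tau+1$, dominated convergence applies to the Riemann sums defining $s$, $N$ and $sB$. This proves (10).

By Proposition 1, uniformly over $\Theta_n(1/2)$,
$$\mathrm{MSE}(h)\sim c_3^2\psi(h)^2+\frac{\sigma^2c_2}{c_1^2\,nF(h)}.$$
The function $\psi^2F$ is regularly varying with index $2\beta+d$, and the logarithmic mesh of $H_n$ tends to $0$. So there is $h'\in H_n$ with $B(h')^2/V(h')\to d/(2\beta)$. It satisfies $h'=n^{-1/(2\beta+d)+o(1)}$ and $N(h')=n^{2\beta/(2\beta+d)+o(1)}$. In particular, $\theta(h')\in\Theta_n(2)$ for large $n$.

If $\theta(h)\in\Theta_n(1/2)$ and $h/h'\to x\in[0,\infty]$ along a subsequence, then
$$\frac{\mathrm{MSE}(h)}{\mathrm{MSE}(h')}\to\frac{d\,x^{2\beta}+2\beta x^{-d}}{d+2\beta}.$$
The limit, read as $\infty$ at the endpoints, exceeds $1$ unless $x=1$. This gives $h^\circ\sim h'$ and the remaining assertions. ∎

Theorem 2 and Lemma 5 give $\hat h/h^\circ\to1$ almost surely. By (10), the values of $s$, $N$ and $B$ at $\hat h$ are equivalent to their values at $h^\circ$.

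Fix $\epsilon\in(0,1/2)$ and choose non-random $h^\pm\in H_n$ with $h^\pm/h^\circ\to1\pm\epsilon$. The weights are nondecreasing in $h$. By Lemma 4 and (10), for large $n$,
$$\mathrm E\max_{h\in H_n\cap[h^-,h^+]}|Z(h)-Z(h^\circ)|\le C\sqrt{\epsilon N(h^\circ)}.$$
As $\epsilon$ is arbitrary, $Z(\hat h)-Z(h^\circ)=o_{\Pr}(\sqrt{N(h^\circ)})$. Then (9) yields
$$\hat r_n(\hat\theta)-\hat r_n(\theta(h^\circ))=o_{\Pr}\big(\sqrt{V(h^\circ)}\big).$$
The limit law follows from Proposition 1 and Lemma 5.

By Part 2 of Theorem 1 and Proposition 1, the law $\mathcal L^*_{\hat\theta}$, rescaled by $\sqrt{V(h^\circ)}$, converges almost surely to the same normal limit. Its quantiles therefore converge to those of the limit, and Slutsky's lemma gives the coverage statement. ∎

### A.5. Proof of Theorem 4

Proposition 1 and Lemma 5 apply to every model in $\mathcal P$. Since $\Lambda$ is slowly varying with values in $[1,2]$, they give
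$$h^\circ\sim c\,n^{-1/3}\Lambda(n^{-1/3})^{-2/3}.$$
At $h\sim n^{-1/3}$, they give $B\sim c'n^{-1/3}\Lambda(n^{-1/3})$ and $V\asymp n^{-2/3}$. The constants $c$ and $c'$ do not depend on $\Lambda$.

A selector as in Part 1 would satisfy $\tilde h/h^\circ\to1$ in probability. An estimator as in Part 2 would have median $B+o_{\Pr}(n^{-1/3})$. Either would provide a statistic $\hat\Lambda_n$ such that
$$\hat\Lambda_n-\Lambda(n^{-1/3})\to0\quad\text{in probability, for every model in }\mathcal P.\tag{11}$$
We rule this out by iterating a two-point argument.

Start from $\Lambda_0\equiv1$ and define
$$\Lambda_m(u)=\Lambda_{m-1}(u)+\big(1-|\log(u\,k_m^{1/3})|/m\big)^+,$$
where the sample sizes $k_m$ are chosen inductively below. The added term is supported on $J_m=[e^{-m}k_m^{-1/3},e^mk_m^{-1/3}]$. Let $\Pr_m$ refer to $\Lambda_m$, and put $\mathcal A_m=\{\hat\Lambda_{k_m}>3/2\}$ and $C_m=\exp(e^{3m})$.

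Choose $k_m$ so large that $J_m\subset(0,1)$ and, for $m\ge2$, $J_m$ lies to the left of both $J_{m-1}$ and $1/((m-1)k_{m-1})$. Require also that
$$\Pr\nolimits_{m-1}(\mathcal A_m)\le1/(m^2C_m).$$
This is possible by (11), because $\Lambda_{m-1}=1$ near $0$.

The limit $\Lambda_\infty$ is continuous on $(0,1]$ with values in $[1,2]$. On $(0,\max J_m]$ it is $(1/m)$-Lipschitz in $\log u$, so it is slowly varying. Hence it defines a model in $\mathcal P$.

For one observation, the chi-square divergence of $\Pr_m$ from $\Pr_{m-1}$ is at most
$$\frac{16}3\int_{J_m}(u/8)^2\,du\le e^{3m}/k_m.$$
For $k_m$ observations, the likelihood ratio therefore has second moment at most $C_m$. The Cauchy–Schwarz inequality gives $\Pr_m(\mathcal A_m)\le1/m$.

The functions $\Lambda_\infty$ and $\Lambda_m$ differ only on $(0,1/(mk_m))$. A sample of size $k_m$ meets this interval with probability at most $1/m$. Thus $\Pr_\infty(\mathcal A_m)\le2/m$. But $\Lambda_\infty(k_m^{-1/3})=2$, so (11) requires $\Pr_\infty(\mathcal A_m)\to1$. This is a contradiction. ∎

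## References

[1] A. Amiri, C. Crambes, B. Thiam, Recursive estimation of nonparametric regression with functional covariate, *Comput. Statist. Data Anal.* 69 (2014) 154–172.

[2] K. Benhenni, F. Ferraty, M. Rachdi, P. Vieu, Local smoothing regression with functional data, *Comput. Statist.* 22 (2007) 353–369.

[3] N.H. Bingham, C.M. Goldie, J.L. Teugels, Regular Variation, *Cambridge University Press*, Cambridge, 1987.

[4] G. Chagny, A. Roche, Adaptive estimation in the functional nonparametric regression model, *J. Multivariate Anal.* 146 (2016) 105–118.

[5] J. Demongeot, A. Hamie, A. Laksaci, M. Rachdi, Relative-error prediction in nonparametric functional statistics: Theory and practice, *J. Multivariate Anal.* 146 (2016) 261–268.

[6] F. Ferraty, A. Mas, P. Vieu, Nonparametric regression on functional data: Inference and practical aspects, *Aust. N. Z. J. Stat.* 49 (2007) 267–286.

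[7] F. Ferraty, I. Van Keilegom, P. Vieu, On the validity of the bootstrap in non-parametric functional regression, *Scand. J. Statist.* 37 (2010) 286–306.

[8] P. Hall, A.H. Welsh, Adaptive estimates of parameters of regular variation, *Ann. Statist.* 13 (1985) 331–341.

[9] P. Kline, A. Santos, A score based approach to wild bootstrap inference, *J. Econom. Methods* 1 (2012) 23–41.

[10] Y. Kotlyarova, M.M.A. Schafgans, V. Zinde-Walsh, Smoothness: Bias and efficiency of nonparametric kernel estimators, in: *Essays in Honor of Aman Ullah*, Advances in Econometrics 36, Emerald, 2016.

[11] J.T.N. Krebs, The bootstrap in kernel regression for stationary ergodic data when both response and predictor are functions, arXiv:1806.10196 (2018).

[12] O.V. Lepski, On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.* 35 (1990) 454–466.

[13] M.G. Low, On nonparametric confidence intervals, *Ann. Statist.* 25 (1997) 2547–2554.

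[14] A. Maurer, A bound on the deviation probability for sums of non-negative random variables, *J. Inequal. Pure Appl. Math.* 4 (2003), Article 15.

[15] H. Park, L.A. Stefanski, Relative-error prediction, *Statist. Probab. Lett.* 40 (1998) 227–236.

[16] P. Raña, G. Aneiros, J. Vilar, P. Vieu, Bootstrap confidence intervals in functional nonparametric regression under dependence, *Electron. J. Stat.* 10 (2016) 1973–1999.

[17] D. Ruppert, Empirical-bias bandwidths for local polynomial nonparametric regression and density estimation, *J. Amer. Statist. Assoc.* 92 (1997) 1049–1062.

[18] Y. Slaoui, Wild bootstrap bandwidth selection of recursive nonparametric relative regression for independent functional data, *J. Multivariate Anal.* 173 (2019) 494–511.

[19] Y. Slaoui, Recursive nonparametric regression estimation for independent functional data, *Statist. Sinica* 30 (2020) 417–437.

[20] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, *Springer*, New York, 1996.
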